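# Necessary constraints and collinear solutions in convex integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A constraint of a convex integer program is necessary if its removal admits a new integer solution. Obuchowska proved that a program in $n$ variables with at most $k$ feasible points on any line has at most $(k+2)^n$ necessary constraints. We ask for the true maximum. We prove that it is less than $k^n$ whenever $k\ge 8$ and $n\ge2$, and that it equals $(1+o(1))k^n$ as $n\to\infty$, provided that $5\le k=o(\sqrt n)$. This asymptotic formula fails when $k$ is at least proportional to $n$. It also fails for $k=2$, where the maximum exceeds $2.27^n$ for large $n$. The lower bounds come from linear systems built on random lattices. The construction also shows that, for fixed $k\ge2$ and $n\to\infty$, a lattice polytope with at most $k$ integer points on any line can have $(1-o(1))k^n$ vertices, although it contains at most $k^n$ integer points altogether.

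**Keywords** Necessary constraints · Convex integer programming · Lattice polytopes · Random lattices

## 1 Introduction

We study feasible regions of the form

$$\mathcal G=\{x\in\mathbb Z^n \mid f_i(x)\le 0,\ i\in J\},\tag{1}$$

where $J$ is finite and the functions $f_i:\mathbb R^n\to\mathbb R$ are convex. A constraint is *necessary* if some integer point violates it and satisfies all the others. Let $N(n,k)$ denote the largest number of necessary constraints in a system (1) for which no line contains more than $k$ points of $\mathcal G$.

The theorem of Doignon [12], Bell [7] and Scarf [19] gives $N(n,0)=2^n$, and the work of Aliev et al. [1] gives $N(n,1)=2^{n+1}-2$. In a study of infeasibility, Obuchowska [16, Theorem 5] showed that more than $\kappa^n$ necessary constraints force $\kappa-1$ collinear feasible points. In our notation,

$$N(n,k)\le (k+2)^n.\tag{2}$$

That theorem is stated for a class of convex functions, called $\mathcal Q$-functions, which contains the affine functions with integer coefficients. We will see that these affine functions, the $\mathcal Q$-functions and arbitrary convex functions all give the same value of $N(n,k)$.

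Most related work bounds the number of constraints in terms of $|\mathcal G|$ [1,3,7,8]. As Rabinowitz [17] observed, our hypothesis implies $|\mathcal G|\le k^n$, since two feasible points congruent modulo $k$ span $k+1$ collinear feasible points. For fixed $n$, the bound of Averkov et al. [3] therefore gives $N(n,k)=O_n(k^{n(n-1)/(n+1)})$. This order is attained by the integer hull of a ball [4]. Arun and Dillon [2] use that example in their study of the number of vertices of a lattice polytope with at most $k$ integer points on any line.

Less is known when $k$ is fixed and $n$ grows. The bounds in [1,3,8] do not lower the base $k+2$ in (2). From below, Behrend's argument [6] places $k^{n-2}/n$ points of $\{0,\dots,k-1\}^n$ on a sphere, and so gives that many necessary constraints. An example of Dillon and Soberón [11] gives $N(n,2)\ge n2^n$. The same authors show that $4^n$ of the constraints suffice to preserve the bound on collinear points, but such a subsystem need not preserve $\mathcal G$.

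Our purpose is to find the quantity that should replace $(k+2)^n$ in (2). The answer is $k^n$. In particular, we prove that

$$\left(1-3e^{-n/(4k^2+2)}\right)k^n\ \le\ N(n,k)\ <\ k^n\qquad(k\ge8,\ n\ge2),$$

and that $N(n,k)=(1+o(1))k^n$ as $n\to\infty$ whenever $5\le k=o(\sqrt n)$. The lower bound comes from a polytope whose vertices represent almost all residue classes modulo $k$. For $k\ge 3$ no such polytope lies in the box $[0,k-1]^n$, where at most a fraction $2/k$ of the integer points can be vertices.

In Sect. 2 we translate the problem into one about lattice polytopes and collect the facts about random lattices that we need. In Sect. 3 we prove the upper bounds, and then the matching lower bound and its consequences. We also show that the asymptotic formula fails when $k$ is at least proportional to $n$, and when $k=2$. The cases that remain open are listed in the closing remark.

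## 2 Auxiliary results

By a lattice polytope we mean the convex hull of finitely many points of $\mathbb Z^n$. From now on $k\ge2$.

**Definition 1** Let $P$ be a lattice polytope and let $X$ be a subset of its vertices. The pair $(P,X)$ is *$k$-admissible* if no line contains more than $k$ points of $G=(P\cap\mathbb Z^n)\setminus X$.

The next two lemmas show that $N(n,k)$ is the maximum of $|X|$ over all $k$-admissible pairs. They use known arguments. In particular, the device of raising the right-hand sides one at a time appears in [3,7,16]; see also [14]. We include the proofs for completeness.

**Lemma 1** *Suppose that the system (1) has $r\ge1$ necessary constraints and that no line contains more than $k$ points of $\mathcal G$. Then there is a $k$-admissible pair $(P,X)$ with $|X|=r$.*

*Proof* The set $\mathcal G$ is finite, because its points are distinct modulo $k$. Let $f_1,\dots,f_r$ define the necessary constraints, and let $a_i\in\mathbb Z^n$ violate only the $i$th constraint. Put
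$$W=\big(\operatorname{conv}(\mathcal G\cup\{a_1,\dots,a_r\})\cap\mathbb Z^n\big)\setminus\mathcal G .$$
This set is finite. By convexity its points satisfy all the constraints that are not necessary, so each of them violates one of the first $r$ constraints.

We choose positive numbers $\epsilon_1,\dots,\epsilon_r$ in turn, so that for $i=0,\dots,r$ no point of $W$ satisfies

$$f_j(x)<\epsilon_j\quad(1\le j\le i),\qquad f_j(x)\le0\quad(i<j\le r).\tag{3}$$

This holds for $i=0$. At step $i$, let $x_i$ minimize $f_i$ over the set
$$\{x\in W\mid f_j(x)<\epsilon_j\ (j<i),\ \ f_j(x)\le0\ (i<j\le r)\},$$
which contains $a_i$, and put $\epsilon_i=f_i(x_i)$. The property for $i-1$ gives $\epsilon_i>0$, and minimality gives the property for $i$.

We now have $f_i(x_i)=\epsilon_i$, whereas $f_i<\epsilon_i$ on $\mathcal G$ and at every $x_j$ with $j\ne i$. Hence $X=\{x_1,\dots,x_r\}$ consists of $r$ distinct vertices of $P=\operatorname{conv}(\mathcal G\cup X)$. By convexity, every point of $P\setminus X$ satisfies (3) with $i=r$, and so does not belong to $W$. Thus $(P\cap\mathbb Z^n)\setminus X=\mathcal G$. □

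**Lemma 2** *Let $X$ be a set of vertices of a lattice polytope $P$. Then $(P\cap\mathbb Z^n)\setminus X$ is the set of integer solutions of a system of at least $|X|$ linear inequalities with integer coefficients, all of which are necessary.*

*Proof* Begin with an integer linear description of $P$. For each $x\in X$, add an integer inequality that is violated by $x$ and satisfied by all other integer points of $P$. Such an inequality exists because $x$ is a vertex, and it is necessary in the resulting system. Now delete unnecessary inequalities one at a time. A deletion changes neither the integer solutions nor the necessity of the added inequalities. □

We turn to random lattices. Let $B_R$ be the closed Euclidean ball of radius $R$ about the origin, and let $\omega_n$ be the volume of $B_1$. Let $\mu$ be Lebesgue measure divided by $\omega_n$, so that $\mu(B_R)=R^n$. Let $\Lambda$ be a random lattice of determinant $\omega_n$, distributed according to the $\mathrm{SL}_n(\mathbb R)$-invariant probability measure.

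**Theorem 1** [18,20,21] *If $n\ge2$, then for every nonnegative Borel function $g$ on $\mathbb R^n$,*
$$\mathbb E\sum_{v\in\Lambda\setminus\{0\}}g(v)=\int g\,d\mu.\tag{4}$$
*If $n\ge3$, then for every nonnegative Borel function $g$ on $\mathbb R^n\times\mathbb R^n$,*
$$\mathbb E\sum_{\substack{u,v\in\Lambda\\ \text{linearly independent}}}g(u,v)=\iint g\,d\mu\,d\mu.\tag{5}$$

Given $\Lambda$, choose $t$ uniformly in $\mathbb R^n/\Lambda$ and put $L=\Lambda+t$. Integrating first over $t$ gives

$$\mathbb E\sum_{x\in L}F(x,\Lambda)=\int\mathbb E\,F(x,\Lambda)\,d\mu(x)\tag{6}$$

for every nonnegative Borel function $F$. Since $L$ is the image of $\mathbb Z^n$ under an invertible affine map, we may carry out our constructions in $L$.

**Definition 2** For $x\in B_R$ let $C(x)=\{y\in B_R\mid\langle y-x,x\rangle\ge0\}$. A point $x\in L\cap B_R$ is *covered* if the cap $C(x)$ contains another point of $L$.

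A point $x$ that is not covered is the unique maximizer of $\langle x,\cdot\rangle$ over $L\cap B_R$. It is therefore a vertex of the convex hull of any subset of $L\cap B_R$ that contains it. Counting vertices by means of caps is a familiar method in fixed dimension [4,5], and Elkin [13] used the abundance of extreme integer points in a thin shell of high dimension. We need the following estimate.

**Lemma 3** *If $n\ge2$ and $R^2\ge3$, then the expected number of covered points is at most $2(R^2-1)^{n/2}$.*

*Proof* For $y\in C(x)$ we have
$$\|y-x\|^2=\|y\|^2-\|x\|^2-2\langle y-x,x\rangle\le R^2-\|x\|^2 ,$$
and therefore
$$\mu(C(x))\le(R^2-\|x\|^2)^{n/2}.\tag{7}$$
By (4) and (6), the expected number of covered points is at most $\int_{B_R}\min\{1,\mu(C(x))\}\,d\mu(x)$. The region $\|x\|^2\le R^2-1$ contributes at most $(R^2-1)^{n/2}$.

In the remaining region put $s=R^2-\|x\|^2$. Since $s\le R^2-2s$ for $0\le s\le1$, its contribution is at most
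$$\int_0^1 \frac n2\, s^{n/2}(R^2-s)^{n/2-1}ds\le\int_0^1\frac n2\,\big(s(R^2-s)\big)^{n/2-1}(R^2-2s)\,ds=(R^2-1)^{n/2}.$$
□

## 3 An asymptotically sharp form of the theorem of Obuchowska

The proof of (2) works modulo $k+2$, where a single congruent pair of points gives a contradiction. We work modulo $k$, where congruent pairs may occur, and show that there are fewer than $4^n$ of them. To count them we encode a segment by an endpoint and a direction, as in [11].

**Theorem 2** *Let $k\ge2$. Every $k$-admissible pair $(P,X)$ satisfies*
$$|P\cap\mathbb Z^n|\le k^n+\min\left\{4^n-2^n,\ \sqrt2\,(4k)^{n/2}\right\}.\tag{8}$$
*In particular, $N(n,k)$ does not exceed the right-hand side of (8).*

*Proof* An integer point lying strictly between two points of $P$ is not a vertex, so it belongs to $G$. This has two consequences.

(a) Two distinct points of $G$ are not congruent modulo any integer $s\ge k$. Otherwise the segment joining them would contain at least $s+1$ points of $G$.

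(b) Two distinct integer points of $P$ are not congruent modulo $2k$. Otherwise at least $2k-1\ge k+1$ points of $G$ would lie between them.

Consider the unordered pairs of distinct integer points of $P$ that are congruent modulo $k$. Each can be written uniquely as $\{x,x+kv\}$, where $v\in\mathbb Z^n$ is lexicographically positive. By (b), $v\not\equiv0\pmod 2$. We claim that the pair is determined by the residues of $x$ and $v$ modulo 2.

Suppose that $(x,v)\ne(x',v')$ have the same residues. If $x=x'$, then $x+kv$ and $x'+kv'$ contradict (b). If $x+kv=x'+kv'$, then $x$ and $x'$ contradict (b). In the remaining case, both
$$y=\frac{x+x'}2\qquad\text{and}\qquad y+k\,\frac{v+v'}2=\frac{(x+kv)+(x'+kv')}2$$
are integer midpoints of distinct points of $P$, so they belong to $G$. The integer vector $(v+v')/2$ is lexicographically positive, hence nonzero. This contradicts (a) and proves the claim.

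Let $t_c$ be the number of integer points of $P$ in the residue class $c$ modulo $k$, and put $T=\sum_c t_c$. The claim gives
$$\sum_c\binom{t_c}2\le 2^n(2^n-1).$$
Since $t_c\le1+\binom{t_c}2$, we obtain $T\le k^n+4^n-2^n$. The Cauchy–Schwarz inequality gives
$$T^2\le k^n\sum_c t_c^2\le k^n(T+2\cdot4^n).$$
Hence $T(T-k^n)\le2(4k)^n$, which implies $T\le k^n+\sqrt2\,(4k)^{n/2}$. The last assertion follows from Lemma 1. □

Inequality (8) counts $G$ together with $X$. For $k\ge8$ we can remove its error term by showing that $G$ is large whenever $X$ is.

**Theorem 3** *Let $n\ge2$ and $k\ge8$. If the system (1) has at least $k^n$ necessary constraints, then $\mathcal G$ contains $k+1$ collinear points. That is, $N(n,k)<k^n$. Moreover,*
$$N(n,k)\le\left(1-\tfrac14e^{-5n/k}+2^{1-n}\right)k^n.\tag{9}$$

*Proof* Let $(P,X)$ be $k$-admissible, and put $r=|X|$ and $q=\lceil k/2\rceil+2$. By the Cauchy–Schwarz inequality, there are at least $r^2/q^n-r$ ordered pairs of distinct points of $X$ that are congruent modulo $q$. Write such a pair as $(x,x+qd)$. The points
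$$y=x+d\qquad\text{and}\qquad y+(q-2)d$$
lie strictly between its members, so they belong to $G$.

The pair is determined by $y$ and the residue of $d$ modulo 2. Indeed, suppose that a second pair gives the same $y$ and a vector $d'\equiv d\pmod2$. Then $y+(q-2)d$ and $y+(q-2)d'$ are points of $G$ congruent modulo $2(q-2)\ge k$. By statement (a) of the preceding proof they coincide, so $d=d'$. Consequently
$$|G|\ge2^{-n}\left(r^2/q^n-r\right).$$
Put $\alpha=r/k^n$. Since $r+|G|\le k^n+4^n-2^n$ by (8), we obtain

$$\alpha(1-2^{-n})+\alpha^2\left(\frac k{2q}\right)^n\le1+\left(\frac4k\right)^n-\left(\frac2k\right)^n.\tag{10}$$

Suppose that $\alpha\ge1$. Then (10) implies

$$(k/q)^n\le1+(8/k)^n-(4/k)^n.\tag{11}$$

We have $k/q=4/3$ for $k=8$, and $k/q\ge2k/(k+5)\ge9/7$ for $k\ge9$. If $n\ge3$, the left side of (11) is at least $(9/7)^3>2$, while the right side is less than 2. If $n=2$, then (11) fails for $k=8$ because $16/9>7/4$, and for $k\ge9$ because $81/49>1+48/81$. Hence $\alpha<1$.

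Finally, we use $\alpha<1$, $4/k\le1/2$ and $k/(2q)\ge k/(k+5)\ge e^{-5/k}$ in (10) to get
$$\alpha+\alpha^2e^{-5n/k}\le1+2^{1-n}.$$
This gives the bound in (9) if $\alpha\ge1/2$, and that bound is immediate if $\alpha<1/2$. □

We now construct examples. We take the points of $L$ that lie both in a ball and in the open Voronoi cell of $k\Lambda$. Without the ball, this is a Voronoi code in the sense of Conway and Sloane [9]. The cell excludes $k+1$ collinear points. The radius can be chosen so that the ball meets almost every residue class while almost none of its points is covered.

**Theorem 4** *For all $n\ge2$ and $k\ge2$ there is a lattice polytope in $\mathbb R^n$, with at most $k$ integer points on any line, whose number of vertices is at least*
$$\left(1-3e^{-n/(4k^2+2)}\right)k^n.\tag{12}$$
*There is also such a polytope whose number of vertices is at least*
$$\frac1{128}\min\left\{k^n,\ n\,k^{n(n-1)/(n+1)}\right\}.\tag{13}$$
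*Both quantities are lower bounds for $N(n,k)$.*

*Proof* For $R>0$ define
$$S=\{x\in L\cap B_R\mid \|x\|<\|x+kv\|\ \text{ for all } v\in\Lambda\setminus\{0\}\}.$$
Each condition $\|x\|^2<\|x+kv\|^2$ is a linear inequality in $x$. Thus $S$ is the intersection of $L$ with a convex set, and $L\cap\operatorname{conv}S=S$. Two distinct points of $S$ cannot differ by an element of $k\Lambda$, since each would then be shorter than the other. Hence $\operatorname{conv}S$ has at most $k$ points of $L$ on any line. Every point of $S$ that is not covered is a vertex of this polytope.

To prove (12), we first estimate $|S|$. With probability one, no two points of $L$ have the same norm, because for fixed $\Lambda$ a tie confines $t$ to a countable union of hyperplanes. In that case $|S|$ is the number of cosets of $k\Lambda$ in $L$ that meet $B_R$.

Let $T=|L\cap B_R|$. Let $Q$ be the number of ordered pairs of points of $L\cap B_R$, possibly equal, whose difference lies in $k\Lambda$. By (4) and (6),
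$$\mathbb E\,T=R^n,\qquad \mathbb E\,Q=R^n+R^n(R/k)^n .$$
The Cauchy–Schwarz inequality, applied to the cosets, gives $T\le\sqrt{|S|\,Q}$. A second application gives $(\mathbb E\,T)^2\le\mathbb E|S|\cdot\mathbb E\,Q$. Therefore
$$\mathbb E|S|\ge\frac{k^n}{1+(k/R)^n}\ge k^n\big(1-(k/R)^n\big).$$

Now take $R^2=k^2+\tfrac12$. By Lemma 3, the expected number of points of $S$ that are not covered is at least
$$k^n\left[1-\left(1-\frac1{2k^2+1}\right)^{n/2}-2\left(1-\frac1{2k^2}\right)^{n/2}\right].$$
This is at least (12), so some choice of $L$ gives the first polytope.

To prove (13), take instead $R=4^{-1/n}k$ and $s_0=\frac14k^{2/(n+1)}$. Then $k/2\le R\le k$ and $s_0<R^2$. Consider a point $x$ of the shell
$$A=\{x\mid R^2-s_0\le\|x\|^2\le R^2\}.$$
By (4), the probability that $\|x+kv\|\le\|x\|$ for some $v\in\Lambda\setminus\{0\}$ is at most $(R/k)^n=1/4$.

The cap $C(x)$ lies in a cylinder of radius $\sqrt{s_0}$ and height $R-\|x\|\le s_0/R$. Also $\omega_{n-1}/\omega_n\le n/2$, because $B_1$ contains a double cone of volume $2\omega_{n-1}/n$. Hence
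$$\mu(C(x))\le\frac n2\cdot\frac{s_0^{(n+1)/2}}R\le\frac n{2^{n+1}}\le\frac14 .$$
By (4) and (6), the expected number of points of $S$ that are not covered is therefore at least $\mu(A)/2$. With $\tau=ns_0/(2k^2)$ we have
$$\frac{\mu(A)}2=\frac{k^n}8\left(1-\left(1-\frac{s_0}{R^2}\right)^{n/2}\right)\ge\frac{k^n}8(1-e^{-\tau})\ge\frac{k^n}{16}\min\{1,\tau\}.$$
Since $k^n\tau=\frac n8\,k^{n(n-1)/(n+1)}$, this is at least (13).

The assertion about $N(n,k)$ follows from Lemma 2, with $X$ the set of all vertices. □

We can now answer the question raised in the introduction.

**Corollary 1** *Let $n\to\infty$, where $k$ may depend on $n$.*

1. *If $5\le k=o(\sqrt n)$, then $N(n,k)=(1+o(1))k^n$.*
2. *For $k=4$ we have $(1-o(1))4^n\le N(n,4)\le2\cdot4^n$.*
3. *If $k\ge cn$ for a constant $c>0$, then $\limsup N(n,k)/k^n\le1-\frac14e^{-5/c}$.*

*The lower bounds in the first two statements are realized by linear systems with integer coefficients in which every constraint is necessary.*

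*Proof* The first two statements follow from (8) and (12), and the third from (9). The last assertion follows from Lemma 2. □

Arun and Dillon [2, Problem 2] ask for the maximum number of vertices of a lattice polytope with at most $k$ integer points on any line. In fixed dimension, which is their setting, this number is $o(k^n)$ as $k\to\infty$. In high dimension the trivial upper bound is asymptotically exact.

**Corollary 2** *If $n\to\infty$ and $2\le k=o(\sqrt n)$, then the maximum number of vertices of a lattice polytope in $\mathbb R^n$ with at most $k$ integer points on any line is $(1-o(1))k^n$.*

*Proof* Such a polytope has at most $k^n$ integer points, and (12) gives the lower bound. □

The number of necessary constraints depends on the system chosen to describe $\mathcal G$. The least possible number of linear inequalities is the relaxation complexity of Kaibel and Weltge [15]. A standard counting argument shows that, for fixed $k\ge5$, its worst case is within a factor $O(n^2)$ of $N(n,k)$.

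**Corollary 3** *If $n\to\infty$ and $2\le k=o(\sqrt n)$, then there is a region (1), with at most $k$ points on any line, such that every linear system having this region as its set of integer solutions contains at least $(1-o(1))k^n/(n^2\log_2k)$ inequalities.*

*Proof* Let $S$ be the set of integer points of the first polytope in Theorem 4, and let $V$ be its number of vertices. By Lemma 2, deleting any set of vertices from $S$ gives a region (1) with at most $k$ points on any line. There are $2^V$ such regions.

By the bound on linearly separable partitions of a finite set [10], half-spaces cut out at most
$$2\sum_{i=0}^n\binom{|S|-1}i\le2|S|^n\le2k^{n^2}$$
subsets of $S$. If each of our regions has a description with at most $r$ inequalities, then $2^V\le(2k^{n^2})^r$. Thus $r\ge V/(n^2\log_2k+1)$, and (12) completes the proof. □

Our last theorem shows that some lower restriction on $k$ is needed in Corollary 1. For $k=2$ even the base of the exponential changes. The construction allows many collinear triples in the polytope, provided that each contains a vertex.

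**Theorem 5** *For all sufficiently large $n$,*
$$\frac{27^{n/4}}{3\sqrt n}\le N(n,2)\le2^n+\sqrt2\cdot8^{n/2}.$$
*In particular, $N(n,2)>2.27^n$ for all sufficiently large $n$.*

*Proof* The upper bound is contained in Theorem 2. For the lower bound, define $R$ by $R^4=27(2n)^{-2/n}$. Then $R^n=27^{n/4}/\sqrt{2n}$, and $3\le R^2\le\sqrt{27}$ for large $n$. Let $X$ be obtained from $L\cap B_R$ by deleting every point $x$ for which at least one of the following holds:

(i) $x$ is covered;

(ii) $x+3v\in B_R$ for some $v\in\Lambda\setminus\{0\}$;

(iii) there are $z\in L\cap B_R$ and $v\in\Lambda$ such that $x\in C(z)$, $\|z+2v\|\le\|z\|$, and the vectors $x-z$ and $v$ are linearly independent.

Every point of $X$ is a vertex of $P=\operatorname{conv}X$, because it is not covered. We claim that $G=(P\cap L)\setminus X$ has no three collinear points.

Otherwise $G$ contains points $z,z+v,z+2v$ with $v$ primitive in $\Lambda$. Reversing their order if needed, we may assume that $\|z+2v\|\le\|z\|$. This gives $\langle v,z\rangle\le-\|v\|^2<0$. Since $z\in\operatorname{conv}X$, some $x\in X$ satisfies $\langle x-z,z\rangle\ge0$. Thus $x\in C(z)$ and $x\ne z$.

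As (iii) fails for $x$, we have $x=z+jv$ for a nonzero integer $j$. The inequalities $\langle x-z,z\rangle\ge0>\langle v,z\rangle$ give $j\le-1$. Then $x+3v$ lies on the segment from $x$ to $z+2v$, and hence in $B_R$. So (ii) holds for $x$, a contradiction. This proves the claim, and Lemma 2 gives $N(n,2)\ge|X|$.

It remains to estimate $|X|$. The expected size of $L\cap B_R$ is $R^n$. By Lemma 3, condition (i) deletes on average at most $2(R^2-1)^{n/2}=o(R^n)$ points. By (4) and (6), condition (ii) deletes on average at most $R^n(R/3)^n=o(R^n)$ points.

For (iii) we count the triples $(z,x-z,v)$. By (5), (6) and (7), their expected number is at most
$$\int_{B_R}(R^2-\|z\|^2)^{n/2}\left(\frac{\|z\|}2\right)^nd\mu(z)=n\int_0^Rh(\rho)^n\,\frac{d\rho}\rho,\qquad h(\rho)=\frac{\rho^2}2\sqrt{R^2-\rho^2}.$$
The function $h$ attains its maximum $M=R^3/\sqrt{27}$ at $\rho^2=2R^2/3$, and $\int_0^Rh(\rho)\,d\rho/\rho=R^3/6<M$. The expected number of triples is therefore at most
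$$nM^n=nR^n(R^4/27)^{n/2}=R^n/2 .$$
Hence $\mathbb E|X|\ge(\frac12-o(1))\,27^{n/4}/\sqrt{2n}$. Since $2\sqrt2<3$ and $27^{1/4}>2.279$, the theorem follows. □

*Remark* We have not determined the asymptotics of $N(n,k)$ for $k=2,3,4$. Our bounds place the exponential growth rate between $27^{1/4}$ and $\sqrt8$ for $k=2$, and between $3$ and $\sqrt{12}$ for $k=3$. For $k=4$ they leave a factor of 2.

We also do not know where, between $k\asymp\sqrt n$ and $k\asymp n$, the ratio $N(n,k)/k^n$ ceases to tend to 1. The lower bound (13) has the correct order for $4\le k=O(\sqrt n)$ by Theorem 2, and for each fixed $n\ge 2$ by [3]. Whether it has the correct order uniformly for all $n\ge2$ and $k\ge4$ remains open.

## References

1. Aliev, I., Bassett, R., De Loera, J.A., Louveaux, Q.: A quantitative Doignon–Bell–Scarf theorem. Combinatorica **37**, 313–332 (2017)
2. Arun, S., Dillon, T.: Hollow polytopes with many vertices. arXiv:2504.17530 (2025)
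3. Averkov, G., González Merino, B., Paschke, I., Schymura, M., Weltge, S.: Tight bounds on discrete quantitative Helly numbers. Adv. Appl. Math. **89**, 76–101 (2017)
4. Bárány, I., Larman, D.G.: The convex hull of the integer points in a large ball. Math. Ann. **312**, 167–181 (1998)
5. Bárány, I., Matoušek, J.: The randomized integer convex hull. Discrete Comput. Geom. **33**, 3–25 (2005)
6. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
7. Bell, D.E.: A theorem concerning the integer lattice. Stud. Appl. Math. **56**, 187–188 (1977)
8. Chestnut, S.R., Hildebrand, R., Zenklusen, R.: Sublinear bounds for a quantitative Doignon–Bell–Scarf theorem. SIAM J. Discrete Math. **32**, 352–371 (2018)
9. Conway, J.H., Sloane, N.J.A.: A fast encoding method for lattice codes and quantizers. IEEE Trans. Inform. Theory **29**, 820–824 (1983)
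10. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. **EC-14**, 326–334 (1965)
11. Dillon, T., Soberón, P.: A mélange of diameter Helly-type theorems. SIAM J. Discrete Math. **35**, 1615–1627 (2021)
12. Doignon, J.-P.: Convexity in cristallographical lattices. J. Geom. **3**, 71–85 (1973)
13. Elkin, M.: An improved construction of progression-free sets. Israel J. Math. **184**, 93–128 (2011)
14. Hoffman, A.J.: Binding constraints and Helly numbers. Ann. New York Acad. Sci. **319**, 284–288 (1979)
15. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
16. Obuchowska, W.T.: Minimal infeasible constraint sets in convex integer programs. J. Glob. Optim. **46**, 423–433 (2010)
17. Rabinowitz, S.: A theorem about collinear lattice points. Utilitas Math. **36**, 93–95 (1989)
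18. Rogers, C.A.: Mean values over the space of lattices. Acta Math. **94**, 249–287 (1955)
19. Scarf, H.E.: An observation on the structure of production sets with indivisibilities. Proc. Natl. Acad. Sci. USA **74**, 3637–3641 (1977)
20. Schmidt, W.M.: Mittelwerte über Gitter. Monatsh. Math. **61**, 269–276 (1957)
21. Siegel, C.L.: A mean value theorem in geometry of numbers. Ann. of Math. **46**, 340–347 (1945)
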